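# Positive Dual Factor Graphs, Edge Marginal Densities, and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider pairwise models over $\mathbb Z/q\mathbb Z$ in which the factors and their Fourier transforms are positive. Both the primal and the dual normal factor graph then carry a probability mass function, and Molkaraie's local mapping confines each edge marginal to an interval that depends only on the factor of that edge. For every $q\ge5$, we prove that no polynomial-time algorithm improves on this interval in the worst case, unless $\mathrm P=\mathrm{NP}$. It is NP-hard to tell its two ends apart, in either domain, on graphs of bounded degree with four fixed factors. It is also NP-hard to approximate the partition function within an exponential factor. For $q\ge33$, both statements hold for a homogeneous model, i.e., for one positive definite circulant interaction matrix in zero field. The proof uses a five-vertex network that violates a Griffiths-type inequality. No network violates this inequality when $q\le4$.

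## 1 Introduction

A marginal density that is difficult to estimate in one representation of a model may be accessible in another. For normal factor graphs (NFGs), the Fourier transform supplies such a second representation, the dual NFG (Forney, 2001; Al-Bashabsheh and Mao, 2011).

Molkaraie (2020, 2022) showed that the primal and dual marginals of an edge determine each other through a local linear mapping. For the ferromagnetic Ising model, the dual factors are nonnegative, and this has two consequences. The marginals obey lower bounds that hold on every graph. In a positive field, they can also be estimated in polynomial time by running the subgraphs-world process of Jerrum and Sinclair (1993) in the dual domain. The first consequence extends to any model with nonnegative primal and dual factors. We ask how much of the second one survives.

The known obstruction is the ferromagnetic Potts model. Approximating its partition function is #BIS-hard (Goldberg and Jerrum, 2012), even at bounded degree (Galanis et al., 2016). This is weaker evidence than NP-hardness, and Liu and Yin (2026) have recently given subexponential-time approximations for #BIS and for the Potts model. NP-hardness is known for Potts models with conflicting local fields (Goldberg and Jerrum, 2007), and for antiferromagnetic Potts models, even on bipartite graphs (arXiv:2612.22636). In both cases, some dual factors are negative or complex. We know of no earlier NP-hardness result for approximate inference in pairwise models that are nonnegative in both domains.

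In this paper, we prove such a result for every alphabet size $q\ge5$. In the worst case, an efficient algorithm that reads the whole graph is no more accurate than one that reads a single factor and returns the midpoint of the a priori interval. The hard models have positive definite interaction matrices, so they are ferromagnetic in the sense of Galanis et al. (2016).

Two ideas in the reduction are borrowed. The use of the first-order transition of the mean-field Potts model as a switch is due to Goldberg and Jerrum (2012). The encoding of an optimization problem in the phases of weakly coupled gadgets follows Sly (2010) and Sly and Sun (2014). The new ingredients are a network that makes two switches repel while all dual factors stay positive, and a single factor that generates every gadget we need.

## 2 THE PRIMAL AND DUAL MODELS

Let $\mathcal A=\mathbb Z/q\mathbb Z$, let $\delta$ be the Kronecker delta on $\mathcal A$, and put $c_k(y)=\cos(2\pi ky/q)$. A *factor* is a nonzero even function $\psi:\mathcal A\to\mathbb R$. Its discrete Fourier transform (DFT) is
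$$\tilde\psi(k)=\sum_{y\in\mathcal A}\psi(y)c_k(y).$$
We call $\psi$ *doubly nonnegative* if $\psi\ge0$ and $\tilde\psi\ge0$, and *doubly positive* if both are strictly positive. The Potts factor $e^{J\delta}$ with coupling $J>0$ is doubly positive.

A *model* is a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N$ vertices with a doubly nonnegative factor $\psi_e$ on each edge. It is a *$\Psi$-model* if all factors belong to the set $\Psi$. Orient the edges arbitrarily, and write $y_e=x_i-x_j$ for $e=(i,j)$. The primal probability mass function (PMF) is
$$\pi_{\rm p}(\mathbf x)=\frac1{Z_{\rm p}}\prod_{e\in\mathcal E}\psi_e(y_e),\qquad \mathbf x\in\mathcal A^N .$$

The valid dual configurations are the flows, i.e., the vectors $\tilde{\mathbf y}\in\mathcal A^{\mathcal E}$ whose signed sum vanishes at every vertex. Their PMF is
$$\pi_{\rm d}(\tilde{\mathbf y})=\frac1{Z_{\rm d}}\prod_{e\in\mathcal E}\tilde\psi_e(\tilde y_e),\qquad Z_{\rm d}=q^{|\mathcal E|-N}Z_{\rm p}.$$

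Let $\pi_{{\rm p},e}$ and $\pi_{{\rm d},e}$ be the laws of $y_e$ and $\tilde y_e$. If $\psi_e$ is doubly positive, the mapping of Molkaraie (2020) reads
$$\frac{\pi_{{\rm p},e}(a)}{\psi_e(a)}=\sum_{k\in\mathcal A}c_k(a)\,\frac{\pi_{{\rm d},e}(k)}{\tilde\psi_e(k)},\qquad a\in\mathcal A. \tag{1}$$

All distances between PMFs are total variation distances.

## 3 BOUNDS ON THE EDGE MARGINAL DENSITIES

We first record a routine extension of Molkaraie's bounds.

**Proposition 1.** In any model, the joint marginal of any set of vertex variables attains its maximum at the all-zero configuration. If $\psi_e$ is doubly positive and $\ell=\psi_e(0)/\tilde\psi_e(0)$, then
$$\ell\le\pi_{{\rm p},e}(0)\le1,\qquad \frac1{q\ell}\le\pi_{{\rm d},e}(0)\le1. \tag{2}$$

*Proof.* Each factor is a nonnegative combination of characters. The same is therefore true of $\pi_{\rm p}$ and of its marginals, which gives the first claim. For (2), set $a=0$ in (1) and use $\tilde\psi_e(k)\le\tilde\psi_e(0)$. Then sum (1) over $a$ and use $\psi_e(a)\le\psi_e(0)$. ∎

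The ends of these intervals correspond to two states of the edge:
$$\begin{aligned}\textit{free:}\quad&\pi_{{\rm p},e}=\psi_e/\tilde\psi_e(0), &&\pi_{{\rm d},e}=\delta;\\ \textit{wired:}\quad&\pi_{{\rm p},e}=\delta, &&\pi_{{\rm d},e}=\tilde\psi_e/(q\psi_e(0)).\end{aligned}$$
A free edge behaves as if the rest of the graph were absent. A wired edge behaves as if its endpoints were identified.

**Theorem 1.** For every $q\ge5$, there is a set $\Psi$ of at most four doubly positive factors with the following properties. For $q\ge33$, a single factor suffices.

(a) There are $\Delta$ and $\kappa>0$ such that it is NP-hard to approximate $Z_{\rm p}$ within a factor $e^{\kappa N}$ on $\Psi$-models of maximum degree at most $\Delta$.

(b) For every $\psi\in\Psi$ and $\varepsilon>0$, there is $\Delta$ such that the following promise problem is NP-hard. The input is a $\Psi$-model of maximum degree at most $\Delta$, with at least $N/\Delta$ marked edges, all carrying $\psi$. Decide whether the marginals $\pi_{{\rm p},e}$ of the marked edges are at average distance at most $\varepsilon$ from the free marginal, or at average distance at most $\varepsilon$ from the wired marginal.

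**Remark 1.** By (2), the constant $(1+\ell)/2$ estimates $\pi_{{\rm p},e}(0)$ with error at most $(1-\ell)/2$. By (b), no polynomial-time algorithm guarantees a smaller constant error on all $\Psi$-models, unless $\mathrm P=\mathrm{NP}$. Indeed, for small $\varepsilon$, one could compare the average of its estimates with $(1+\ell)/2$. Since (1) is a fixed invertible linear map, the midpoint of the dual interval is optimal in the same sense.

Sections 4–6 prove the theorem with four factors. Section 7 treats the homogeneous case.

## 4 REPULSIVE NETWORKS

A *network* is a model with distinguished vertices, called terminals. A network with three terminals $o,s,t$ is *repulsive* if
$$\operatorname{Cov}\big(\delta(x_s-x_o),\,\delta(x_t-x_o)\big)<0. \tag{3}$$
Equivalently, a new ferromagnetic Potts coupling between $o$ and $t$ makes $s$ less likely to agree with $o$. For the Ising model, this is excluded by the second Griffiths inequality (see Ginibre, 1970).

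For $d=1,2,3$, define
$$\psi_d(y)=2\delta(y)+\delta(y-d)+\delta(y+d).$$
These factors are doubly nonnegative, since $\tilde\psi_d=2+2c_d$.

**Proposition 2.** For every $q\ge5$, there is a repulsive $\{\psi_1,\psi_2,\psi_3\}$-network on five vertices.

*Proof.* Take vertices $v_0,v_1,v_2,v_3$, and join each pair $v_i,v_j$ by $\psi_{|i-j|}$. Join a fifth vertex $s$ to $v_0$ and to $v_2$ by $\psi_1$. Put $o=v_1$ and $t=v_2$. By translation invariance, we may fix $x_o=0$.

Consider a configuration of positive weight. The increments $d_i=x_{v_i}-x_{v_{i-1}}$ lie in $\{0,\pm1\}$. For $q\ge5$, the residues $\pm1$ are not in $\{0,\pm2,\pm3\}$. Hence none of
$$d_1+d_2,\qquad d_2+d_3,\qquad d_1+d_2+d_3$$
equals $\pm1$. The first two conditions make the increments all zero or all nonzero, and the third makes them equal.

If $x_t\ne0$, it follows that $\{x_{v_0},x_{v_2}\}=\{1,-1\}$. Thus
$$x_s\in\{0,1,2\}\cap\{0,-1,-2\}=\{0\}.$$
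The events $\{x_s\neq0\}$ and $\{x_t\ne0\}$ are therefore disjoint. Both have positive probability: take all $d_i=0$ and $x_s=1$, or all $d_i=1$ and $x_s=0$. This gives (3). ∎

The restriction on $q$ is necessary. For $q=4$, the argument below follows the proofs of positive association for Ashkin–Teller-type spins; see Lis (2019, Section 4.2) and the work of Glazman and Peled cited there.

**Proposition 3.** For $q\le4$, no network is repulsive.

*Proof.* By continuity, we may assume that the factors are doubly positive. Fix $x_o=0$. We find a random set with a log-supermodular law such that, given this set, $\delta(x_s)$ and $\delta(x_t)$ have nonnegative covariance and their means increase with the set. The FKG inequality (Fortuin et al., 1971) and the law of total covariance then exclude (3).

For $q\le3$, all factors are multiples of Potts factors. The open edges of the random-cluster representation form such a set.

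For $q=4$, normalize $\psi_e=(1,a_e,b_e,a_e)$. Positivity of the DFT gives $b_e<1$ and $2a_e<1+b_e$. Let $S$ be the set of vertices with even values, and let $\sigma_v=\pm1$ distinguish the two values of a given parity. An edge in the cut $\partial S$ has weight $a_e$. Any other edge $(i,j)$ has weight $\frac{1+b_e}2(1+\vartheta_e\sigma_i\sigma_j)$, where $\vartheta_e=\frac{1-b_e}{1+b_e}$. Hence the law of $S\ni o$ is proportional to
$$L(S)\,L(\mathcal V\setminus S)\prod_{e\in\partial S}\frac{2a_e}{1+b_e},\qquad L(S)=2^{-N}\sum_\sigma\prod_{e=(i,j)\subseteq S}(1+\vartheta_e\sigma_i\sigma_j).$$

By the Griffiths inequalities, $\ln L$ is increasing and supermodular in the set of edges of the product. It is thus supermodular in $S$, and so is $\ln L(\mathcal V\setminus S)$. The cut term is log-supermodular too. Given $S$, the signs on $S$ form an Ising ferromagnet, and $\delta(x_v)=\mathbf 1[v\in S](1+\sigma_v\sigma_o)/2$. The Griffiths inequalities give the two remaining properties. ∎

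## 5 SERIES AND PARALLEL CONSTRUCTIONS

Summing over the internal variables of a two-terminal network gives a doubly nonnegative function of the difference of the terminal values, its *effective factor*. Let $\langle\Psi\rangle$ be the set of nonzero limits of positive multiples of effective factors of $\Psi$-networks with nonadjacent terminals. Nonadjacency keeps all our graphs simple.

The set $\langle\Psi\rangle$ contains the convolution $\psi*\psi$ for each $\psi\in\Psi$. It is closed under positive scaling, nonzero limits, products (parallel connection), and convolutions (series connection). The next statement combines the standard operations of stretching and thickening (Jaeger et al., 1990).

**Proposition 4.** Let $f\in\langle\Psi\rangle$ be doubly positive, and let $\lambda>0$.

(i) If $Q$ is the set of maximizers of $\tilde f$ on $\mathcal A\setminus\{0\}$, then $\exp(\lambda\sum_{k\in Q}c_k)\in\langle\Psi\rangle$.

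(ii) If $Q$ is the set of maximizers of $f$ on $\mathcal A\setminus\{0\}$, then the factor with DFT $\exp(\lambda\sum_{d\in Q}c_d)$ is in $\langle\Psi\rangle$.

*Proof.* Let $r=\max_{k\ne0}\tilde f(k)/\tilde f(0)$. Double positivity gives $0<r<1$. As $L\to\infty$, the $L$-fold convolution of $f$ is proportional to
$$1+r^L\Big(\sum_{k\in Q}c_k+o(1)\Big).$$
Raising this to the power $\lceil\lambda r^{-L}\rceil$ and taking the limit proves (i). The DFT exchanges products and convolutions, so the same argument proves (ii). ∎

Call a finite set $\Psi$ of doubly positive factors *expressive* if $e^{J\delta}\in\langle\Psi\rangle$ for every $J>0$ and some $\Psi$-network is repulsive.

**Proposition 5.** For $q\ge5$ and sufficiently small $\zeta>0$, the set consisting of $1+\delta$ and $\psi_d+\zeta(1+\delta)$, $d=1,2,3$, is expressive.

*Proof.* These factors are doubly positive. The strict inequality in Proposition 2 persists for small $\zeta$. The DFT of $(1+\delta)*(1+\delta)$ is constant away from zero, and $\sum_{k\neq0}c_k=q\delta-1$. Proposition 4(i) thus gives every Potts factor. ∎

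## 6 DETAILS OF THE REDUCTION

We prove that every expressive set $\Psi$ satisfies (a) and (b) of Theorem 1.

For a PMF $\rho$ on $\mathcal A$ with entropy $H(\rho)$, let
$$\Phi(\rho)=H(\rho)+\frac{\beta_c}2\|\rho\|_2^2,\qquad \beta_c=\frac{2(q-1)}{q-2}\ln(q-1).$$
For $q\ge3$, the maximum $\Phi^*$ of $\Phi$ is attained at exactly $q+1$ points (Ellis and Wang, 1990), which we call *phases*. One is the uniform PMF $u$. The others are the *ordered* phases $\rho^{(a)}$, $a\in\mathcal A$, which put mass $1-1/q$ on $a$ and mass $1/(q(q-1))$ on each other value. Put
$$\omega=\|\rho^{(0)}\|_2^2-\frac1q>0,\qquad z(\rho)=\frac{\|\rho\|_2^2-1/q}{\omega}.$$
Then $z=0$ at $u$, and $z=1$ at the ordered phases.

Fix a repulsive $\Psi$-network $R$, and let $(X,X')$ have the law of $(x_s-x_o,x_t-x_o)$ in $R$. For PMFs $\rho,\rho'$ and $g\in\mathcal A$, define
$$W(\rho,\rho',g)=\ln\operatorname E\,e^{\rho(g+X)+\rho'(g+X')}.$$

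**Proposition 6.** There are real constants $W_0,\alpha,\alpha'$ and $\gamma>0$ such that, for all phases $\rho,\rho'$ and all $g$,
$$W(\rho,\rho',g)\le W_0+\alpha z(\rho)+\alpha'z(\rho')-\gamma z(\rho)z(\rho').$$
Equality holds if $g=0$ and $\rho,\rho'\in\{u,\rho^{(0)}\}$.

*Proof.* Let $w=e^{(q-2)/(q-1)}-1$, $z=z(\rho)$, and $z'=z(\rho')$. For a phase $\rho$, we can write $e^{\rho(y)}=A_z(1+wz\,\delta(y-a))$, where $A_z>0$ depends only on $z$. Hence, for some $a_1,a_2\in\mathcal A$,
$$e^W=A_zA_{z'}\operatorname E\big[(1+wz\,\delta(X-a_1))(1+wz'\delta(X'-a_2))\big].$$
Expand the product. By Proposition 1, each term is largest at $a_1=a_2=0$, which covers the stated case of equality. The logarithm of this largest value is a function on $\{0,1\}^2$, so it has the required form, with
$$e^{-\gamma}=\frac{\operatorname E[(1+w\delta(X))(1+w\delta(X'))]}{\operatorname E[1+w\delta(X)]\,\operatorname E[1+w\delta(X')]}.$$
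By (3), this ratio is less than one. ∎

Let $\iota(F)$ denote the independence number of a graph $F$.

**Proposition 7.** Fix $\psi\in\Psi$, $D\ge1$, and $\tau>0$. There are constants $\Gamma>0$ and $\Delta$ with the following property. Let $F$ be a graph with $M$ vertices and maximum degree at most $D$, and let $Y$ be a set of its vertices. In polynomial time, one can construct a number $\Lambda$ and a $\Psi$-model with at most $\Delta M$ vertices, maximum degree at most $\Delta$, and edges $e_i$, $i\in Y$, carrying $\psi$, such that:

(i) $|\ln Z_{\rm p}-\Lambda-\Gamma\iota(F)|\le2\tau\Gamma M$.

(ii) There is a function of the configuration, called its *profile*, whose value has the following property with probability at least $1-\tau$. For some independent set $I$ with $|I|\ge\iota(F)-4\tau M$, and for all but $4\tau M$ indices $i\in Y$, the law of $y_{e_i}$ given the profile is within $\tau$ of the wired marginal if $i\in I$, and within $\tau$ of the free marginal if $i\notin I$.

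*Proof.* We choose constants $K,r_0,\eta,n$, in this order, independently of $F$ and $Y$. Here $\eta$ is rational, and $n$ and $\eta n$ are integers.

*The construction.* Orient the edges of $F$, and put
$$b_i=\frac\gamma2-\alpha\deg^{\rm out}(i)-\alpha'\deg^{\rm in}(i),\qquad \beta_i=\beta_c+\frac{2\eta b_i}\omega .$$
The $b_i$ are bounded in terms of $D$, so $\beta_i>0$ for small $\eta$. The model is built in four steps.

1. For each vertex $i$ of $F$, take a complete graph $\mathcal B_i$ on $n$ vertices, with Potts couplings $\beta_i/n$.
2. For each edge $(i,j)$ of $F$, take $\eta n$ copies of $R$ that share their terminal $o$ and are otherwise disjoint. In each copy, join $s$ to all of $\mathcal B_i$ and $t$ to all of $\mathcal B_j$, with Potts couplings $1/n$.
3. For each $i\in Y$, take a new edge $e_i$ with factor $\psi$. Join both of its endpoints to all of $\mathcal B_i$, with Potts couplings $K/n$.
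4. Replace each Potts edge introduced above by a $\Psi$-network with nonadjacent terminals. Choose it so that its effective factor agrees with that Potts factor up to scale and a multiplicative error $e^{\pm1/n^2}$.

Only finitely many couplings can occur, so a fixed finite list of networks serves all inputs. The bounds on size, degree, and running time follow.

The profile consists of the empirical PMFs $\rho_i$ of the blocks $\mathcal B_i$ and the values $g_{ij}$ of the shared terminals.

*The marked edges.* Given the values in $\mathcal B_i$, the endpoints of $e_i$ have a law proportional to
$$\psi(a-a')\,e^{K\rho_i(a)+K\rho_i(a')}\,e^{\pm2/n}.$$
Without the last factor, $y_{e_i}$ has exactly the free law when $\rho_i=u$. When $\rho_i$ is ordered, its law tends to $\delta$ as $K\to\infty$. Fix $K$ so that this law is within $\tau/2$ of $\delta$. For small $r_0$ and large $n$, the actual conditional law is then within $\tau$ of the appropriate marginal whenever $\rho_i$ is within $r_0$ of a phase.

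*The weight of a profile.* Block $i$ has $e^{nH(\rho_i)+O(\ln n)}$ configurations with empirical PMF $\rho_i$. Before step 4, each has weight $e^{\beta_i(n\|\rho_i\|_2^2-1)/2}$, and summing over one copy of $R$ gives a constant times $e^{W(\rho_i,\rho_j,g_{ij})}$. Apart from scale constants, steps 3 and 4 contribute a factor $e^{O(M)}$.

Put $\Gamma=\eta\gamma n/2$. The logarithm of the total weight of a profile is therefore
$$\Lambda+n\sum_i\big(\Phi(\rho_i)-\Phi^*\big)+\Gamma\,U(\rho,g)+O(M\ln n), \tag{4}$$
where
$$U(\rho,g)=\frac2\gamma\Big(\sum_ib_iz(\rho_i)+\sum_{(i,j)}\big(W(\rho_i,\rho_j,g_{ij})-W_0\big)\Big).$$
The implied constant does not depend on $F$, $Y$, or $n$. The number $\Lambda$ collects the terms that do not depend on the profile. It is a linear combination, with fixed real coefficients, of the numbers of gadgets of each type. We round these coefficients to rationals and absorb the difference in the error term, which makes $\Lambda$ computable.

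*Rounding to phases.* Let $\bar\rho_i$ be a phase nearest to $\rho_i$. Call $i$ *bad* if the distance between them exceeds $r_0$, and let $B$ be the number of bad indices. Let $S$ be the set of $i$ for which $\bar\rho_i$ is ordered, and let $\nu$ be the number of edges of $F$ inside $S$. Proposition 6 and the choice of $b_i$ give
$$U(\bar\rho,g)\le|S|-2\nu.$$

The terms of $U$ come from a finite list of continuous functions, and each index occurs in at most $D+1$ terms. We can thus fix $r_0$ so small that
$$U(\rho,g)\le U(\bar\rho,g)+\tau M+CB,$$
where $C$ does not depend on $\eta$ or $n$. By compactness, there is $\sigma>0$ such that $\Phi(\rho_i)\le\Phi^*-\sigma$ at every bad index. Fix $\eta$ so small that also $\eta\gamma(C+1)/2\le\sigma$. Then (4) is at most
$$\Lambda+\Gamma\big(|S|-2\nu-B+\tau M\big)+O(M\ln n). \tag{5}$$
Deleting one endpoint of each edge inside $S$ leaves an independent set $I\subseteq S$ with $|S\setminus I|\le\nu$. Consequently,
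$$|S|-2\nu-B\le|I|-\nu-B\le\iota(F)-\nu-B. \tag{6}$$

*Summing over profiles.* Choose $\rho_i$ within $O(1/n)$ of $\rho^{(0)}$ on a maximum independent set, and within $O(1/n)$ of $u$ elsewhere. Let all $g_{ij}=0$. By (4), continuity, and the case of equality in Proposition 6,
$$\ln Z_{\rm p}\ge\Lambda+\Gamma(\iota(F)-\tau M) \tag{7}$$
for large $n$. There are only $e^{O(M\ln n)}$ profiles, whereas $\Gamma$ is linear in $n$. Hence (5)–(7) give (i) for large $n$.

Similarly, the profiles with $|S|-2\nu-B<\iota(F)-4\tau M$ have total weight at most $\exp(\Lambda+\Gamma(\iota(F)-2\tau M))$. By (7), their probability is at most $e^{-\tau\Gamma M}$, which is at most $\tau$ for large $n$. For every other profile, (6) gives
$$|I|\ge\iota(F)-4\tau M,\qquad \nu+B\le4\tau M.$$
Discard the bad indices and those in $S\setminus I$. Each remaining $\rho_i$ is within $r_0$ of an ordered phase if $i\in I$, and within $r_0$ of $u$ otherwise. This proves (ii). ∎

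To finish, we use two standard facts.

- There are $D_0$ and $\mu>0$ for which the following is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Given an integer $k$ and a graph $F_0$ with $m$ vertices and maximum degree at most $D_0$, distinguish $\iota(F_0)\ge k+\mu m$ from $\iota(F_0)\le k-\mu m$. We may assume $\mu m\le k\le m$, since otherwise one case is impossible.
- For each fixed $\xi>0$, one can construct in polynomial time a bipartite graph of bounded degree, with $m$ vertices on each side, that has an edge between any two sets of size at least $\xi m$ on opposite sides. This follows from explicit expanders and the expander mixing lemma (Hoory et al., 2006).

**Proposition 8.** Every expressive set $\Psi$ satisfies (a) and (b) of Theorem 1.

*Proof.* Let $\xi\le\mu/4$ and $\tau=\xi/8$. Identify one side of the bipartite graph with the vertex set $V_0$ of $F_0$, and keep a set $Y$ of $k$ vertices from the other side. Together with the edges of $F_0$, this gives a graph $F$ of bounded degree with $M\le2m$ vertices. Thus $4\tau M\le\xi m$.

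The set $Y$ is independent in $F$. Every independent set has fewer than $\xi m$ vertices in $V_0$ or fewer than $\xi m$ vertices in $Y$. Let $I$ be an independent set with $|I|\ge\iota(F)-\xi m$.

If $\iota(F_0)\ge k+\mu m$, then $\iota(F)\ge k+\mu m$. Hence $|I\cap V_0|\ge(\mu-\xi)m\ge\xi m$, and so $|I\cap Y|<\xi m$.

If $\iota(F_0)\le k-\mu m$, then $k\le\iota(F)\le k+\xi m$. Hence $|I\cap Y|\ge(\mu-\xi)m\ge\xi m$. It follows that $|I\cap V_0|<\xi m$, and so $|Y\setminus I|<2\xi m$.

Apply Proposition 7. By (i), the two cases give
$$\ln Z_{\rm p}-\Lambda\ge\Gamma\big(k+\mu m-\tfrac12\xi m\big)\qquad\text{and}\qquad \ln Z_{\rm p}-\Lambda\le\Gamma\big(k+\tfrac32\xi m\big),$$
respectively. These bounds differ by at least $\Gamma\mu m/2$, and $N\le2\Delta m$. This proves (a).

For (b), mark the edges $e_i$. By (ii), with probability at least $1-\tau$, all but $3\xi m\le3\xi k/\mu$ of their conditional laws are within $\tau$ of the free marginal in the first case, and of the wired marginal in the second. Total variation distance is convex. The average distance of the unconditional marginals is therefore at most $2\tau+3\xi/\mu$, which is below $\varepsilon$ for small $\xi$. Finally, $k\ge\mu N/(2\Delta)$, so there are enough marked edges after enlarging $\Delta$. ∎

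**Remark 2.** The hardness persists in a sufficiently small uniform positive field, i.e., with a vertex factor $e^{h\delta(x_v)}$ at every vertex. Choose the constant $h>0$ last. The field then changes (4) by at most $hN\le M$, and it changes the conditional law of each marked edge by an arbitrarily small amount.

## 7 GENERALIZATION TO HOMOGENEOUS MODELS

It remains to find one factor that does the work of all four. Its DFT will be nearly constant away from zero, except at four frequencies where it nearly vanishes. These four frequencies produce repulsion. A slight curvature in the remaining values lets us extract the other frequencies one at a time.

**Proposition 9.** For every $q\ge33$, there is a doubly positive factor $\psi$ such that $\Psi=\{\psi\}$ is expressive.

*Proof.* Let $(p,p')=(1,2)$ if $q$ is even, and $(p,p')=(\frac12,\frac52)$ if $q$ is odd. The set
$$\mathcal K=\{q/2\pm p,\ q/2\pm p'\}\subset\mathcal A$$
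has four elements and is closed under negation. For a small $\zeta\in(0,1)$, define $\chi$ by
$$\tilde\chi(k)=\begin{cases}q^2,&k=0,\\ \zeta,&k\in\mathcal K,\\ \exp\big(-\zeta(2+c_1(k))^2\big),&\text{otherwise,}\end{cases}$$
and define $\psi$ by $\tilde\psi=\sqrt{\tilde\chi}$. Since $\tilde\psi(0)=q>\sum_{k\ne0}\tilde\psi(k)$, the factor $\psi$ is doubly positive. So is $\chi=\psi*\psi$, which belongs to $\langle\Psi\rangle$.

Write $h_{d,\lambda}$ for the factor with DFT $e^{\lambda c_d}$.

*Step 1: $h_{1,\lambda}\in\langle\Psi\rangle$ for all $\lambda>0$.* Let $1\le y\le q/2$ and $\theta=2\pi y/q$. In the limit $\zeta\to0$,
$$q\chi(y)=q^2-1-2(-1)^yT(\theta),\qquad T(\theta)=\cos p\theta+\cos p'\theta .$$
The function $T$ is positive and strictly decreasing on $[0,\pi/5]$, and
$$T(2\pi/q)\ge2\cos(5\pi/33)>1.7.$$

On $[\pi/5,\pi]$, we have $|T|<1.6$. For even $q$, this holds because $T=2\cos^2\theta+\cos\theta-1$ lies in $[-9/8,9/8]$ there. For odd $q$, the two terms of $T$ have opposite signs on $[\pi/5,3\pi/5]$, and $0\le\cos(\theta/2)<0.6$ on $[3\pi/5,\pi]$.

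Hence, for small $\zeta$, the maximizers of $\chi$ away from zero are exactly $\pm1$. Apply Proposition 4(ii).

*Step 2: $e^{\lambda c_j}\in\langle\Psi\rangle$ for all $\lambda>0$ and $j\notin\mathcal K\cup\{0\}$.* Put $\lambda_j=2\zeta(2+c_1(j))$. The factor $\chi*h_{1,\lambda_j}$ is doubly positive and lies in $\langle\Psi\rangle$. Its DFT is $O(\zeta)$ on $\mathcal K$. At any other $k\neq0$, it equals
$$\exp\Big(-\zeta\big(c_1(k)-c_1(j)\big)^2-\zeta\big(4-c_1(j)^2\big)\Big).$$
For small $\zeta$, the maximizers away from zero are thus exactly $\pm j$. Apply Proposition 4(i).

*Step 3: all Potts factors lie in $\langle\Psi\rangle$.* For $d\ne0$, put
$$\varphi_d=\sum_{k\in\mathcal A\setminus\mathcal K}\big(1+c_k(d)\big)c_k .$$
The coefficients are nonnegative. By Step 2, the factor $\chi e^{L\varphi_d}$ lies in $\langle\Psi\rangle$ for every $L>0$, and it is doubly positive. For $y\ne0$, orthogonality of characters gives
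$$\varphi_d(y)=\frac q2\big(\delta(y-d)+\delta(y+d)\big)-\sum_{k\in\mathcal K}\big(1+c_k(d)\big)c_k(y).$$
The last sum has absolute value at most $8$, and $q/2>16$. For large $L$, the maximizers of $\chi e^{L\varphi_d}$ away from zero are therefore exactly $\pm d$.

Proposition 4(ii) now gives $h_{d,\lambda}\in\langle\Psi\rangle$ for all $d\ne0$ and $\lambda>0$. The convolution of these $q-1$ factors has DFT $e^{\lambda(q\delta-1)}$, so it is proportional to
$$e^{\lambda q}-1+q\,\delta(y).$$
As $\lambda$ ranges over $(0,\infty)$, this yields every Potts coupling $J>0$.

*Step 4: a repulsive network.* Let $j=q/2$ for even $q$, and $j=(q+3)/2$ for odd $q$. Then $j\pm1\in\mathcal K$, whereas $1,j\notin\mathcal K\cup\{0\}$. If $X$ has PMF $\chi/\tilde\chi(0)$, then
$$\operatorname{Cov}\big(c_j(X),c_1(X)\big)=\frac{\zeta}{q^2}-\frac{\tilde\chi(j)\tilde\chi(1)}{q^4},$$
which is negative for small $\zeta$. Fix $\zeta$ to meet this requirement and the finitely many requirements of Steps 1 and 2.

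Join a central vertex to $o,s,t$ by the factors $\chi$, $e^{\lambda c_j}$, and $e^{\lambda c_1}$, respectively. In this star, the covariance in (3) is a positive multiple of
$$\operatorname{Cov}\big(e^{\lambda c_j(X)},e^{\lambda c_1(X)}\big)=\lambda^2\operatorname{Cov}\big(c_j(X),c_1(X)\big)+O(\lambda^3).$$
It is negative for small $\lambda$. All three factors lie in $\langle\Psi\rangle$, and replacing them by sufficiently accurate $\Psi$-networks preserves the strict inequality. ∎

Propositions 5, 8, and 9 prove Theorem 1.

## 8 CONCLUSION

Nonnegativity of the dual factors gives a dual PMF and, through the local mapping, bounds on the edge marginals that are valid on every graph. We proved that, from five states on, these bounds already give the best worst-case accuracy attainable in polynomial time, unless $\mathrm P=\mathrm{NP}$. In particular, there is no polynomial-time approximate sampler for all doubly positive models, in either domain, unless $\mathrm{NP}=\mathrm{RP}$.

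The repulsion behind the proof exists exactly when $q\ge5$. Our factors are designed to produce it, so the theorem does not settle the complexity of the Potts or clock models. We also leave open whether a single factor suffices for $5\le q\le32$.
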